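# The Price of a Misspecified Kernel in Kernelised Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernelised bandit algorithm is designed for a nominal kernel, which may be wrong. Liu and Singh (2023) determined the cost of a wrong Matérn regularity parameter in one dimension. We allow the true kernel to be an arbitrary Hölder continuous translation-invariant kernel, so that neither the decay nor the location of its spectrum is known. We ask whether one algorithm can be minimax optimal for a nominal Matérn-$\nu_0$ kernel on $[0,1]^d$ and also for every class of unknown kernels of equal or lower regularity. For $d\le3$ this is always possible. For $d\ge7$ it is possible if and only if $\nu_0/d\le(1+\sqrt5)/2$. In high dimension we determine the entire trade-off between the well-specified and misspecified regret exponents. The algorithms rest on a test that certifies a model with far fewer samples than are needed to learn one. The same test gives a kernel-free algorithm that is optimal for all regularities simultaneously.

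## 1 Introduction

In a kernelised bandit problem, a learner maximises an unknown function from noisy evaluations, assuming that it lies in the reproducing kernel Hilbert space (RKHS) of some kernel. The optimal regret is well understood when that kernel is given. In applications the kernel is a guess, and one would like to benefit from a correct guess while limiting the damage from a wrong one.

Liu and Singh (2023) studied this question for translation-invariant kernels with an unknown Fourier decay rate. For $d=1$ and integer rates, they proved that no algorithm is minimax optimal for two rates at once, and they matched their lower bound by model selection. In their model the learner still knows which frequencies matter most, namely the lowest. This knowledge is lost if the reward has an unexpected periodic component or is rough along an unexpected direction. The candidate spaces are then not nested, and there are too many of them for black-box model selection.

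We study this general form of misspecification. A kernel has *regularity* $\beta$ if its spectral masses, sorted by size, decay like $j^{-1-2\beta}$. The Matérn-$\nu$ kernel has $\beta=\nu/d$. Our contributions are the following.

1. We determine when protection against a wrong kernel is free, meaning compatible with minimax regret under the nominal kernel. It is always free for $d\le3$. For $d\ge7$ it is free exactly when $\nu_0/d$ is at most the golden ratio.
2. For $d\ge\max\{7,2\beta+3\}$, we find all attainable pairs of well-specified and misspecified regret exponents.
3. We show that, when the location of the spectrum is unknown, not knowing the regularity has no further cost in the exponent.

Table 1 compares the results, writing $m_0=\frac{\nu_0+d}{2\nu_0+d}$ and $b(\beta)=\frac{2+2\beta}{2+3\beta}$.

**Table 1.** Best regret exponent under misspecification, among algorithms with exponent $m_0$ under the nominal kernel. Here $\beta\le\nu_0/d$.

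| True kernel | Dimension | Exponent | Reference |
|---|---|---|---|
| Matérn, regularity $\beta$ | $d=1$ | $1-\frac{m_0\beta}{1+\beta}$ | Liu and Singh (2023) |
| Unknown, regularity $\beta$ | $d\le3$ | $b(\beta)$ | Theorem 1 |
| Unknown, regularity $\beta$ | $d\ge\max\{7,2\beta+3\}$ | $\max\{b(\beta),\,1-\frac{m_0\beta}{1+2\beta}\}$ | Theorem 1 |

Sections 2 and 3 give the background and the model. Section 4 states the main theorem and the lower bounds, and Section 5 presents the algorithms. Section 6 compares the results with adaptation to regularity alone, and Section 7 lists what remains open. All proofs are in the appendices.

## 2 Related Work

**Kernelised bandits.** For a known Matérn kernel the minimax exponent is $m_0$ (Scarlett et al., 2017; Li and Scarlett, 2022). Janz et al. (2026) give sharp bounds on the information gain. Ma and Scarlett (2026) prove a nearly matching regret lower bound for general known kernels. Lee and Javidi (2025) relate spectral decay to algorithms based on local smoothness.

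**Adaptivity in kernelised bandits.** The closest work is Liu and Singh (2023), which builds on Locatelli and Carpentier (2018) and Hadiji (2019). Our Theorem 2 uses their change-of-measure scheme with a different geometry. Berkenkamp et al. (2019) and Ziomek et al. (2024) treat unknown length scales. Bogunovic and Krause (2021) and Maran and Szepesvári (2026) allow the reward to be uniformly $\epsilon$-close to a known RKHS ball and pay at least $T\epsilon$. In our setting that distance can be constant.

**Model selection and sparsity.** Corralling costs a power of the number of candidates (Agarwal et al., 2017; Pacchiano et al., 2020). Kassraie et al. (2022) learn a kernel from offline tasks, and Kassraie et al. (2023) select online from a finite list of finite-dimensional feature maps. For linear bandits of known sparsity $s$, explore-then-commit has regret $\tilde O((sT)^{2/3})$, and lower bounds come from action sets whose informative actions are costly (Hao et al., 2020; Jang et al., 2022). Our lower bounds realise this mechanism with Fourier features on a cube. Harchaoui et al. (2015) study the cost of an unknown spectrum in pointwise estimation.

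## 3 Problem Setting

**Problem formulation.** Let $\mathcal X=[0,1]^d$, and let the horizon $T$ be known. In round $t$ the learner pulls $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\eta_t$, with independent $N(0,1)$ noise. The gap function is $\Delta_f=\max_{\mathcal X}f-f$, and the regret is $R_T=\sum_t\Delta_f(x_t)$. We assume $|f|\le1$ on $\mathcal X$ throughout.

**The nominal kernel.** Let $k_0$ be a Matérn-$\nu_0$ kernel, with any real $\nu_0>0$. Its spectral density is comparable to $(1+|\xi|)^{-2\nu_0-d}$. Let $\mathcal N$ be its RKHS ball of known radius $B_0$, and put $\beta_0=\nu_0/d$.

**The true kernel.** A continuous translation-invariant kernel has the form $k(x,x')=\int e^{2\pi i\langle\xi,x-x'\rangle}\mu(d\xi)$. Let $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$ be the masses of the cubes $z+[-\frac12,\frac12)^d$, $z\in\mathbb Z^d$, in decreasing order. For $\beta,B>0$ and $\alpha\in(0,1]$, let $\mathcal F(\beta,\alpha,B)$ be the union of the RKHS balls of radius $B$ over all kernels satisfying
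$$\mu_{(j)}\le j^{-1-2\beta}\quad(j\ge1),\qquad k(x,x)-k(x,x')\le|x-x'|_\infty^{\alpha}\quad(x,x'\in\mathcal X).$$
Multiplicative constants in these conditions can be absorbed into $B$. In particular $\mathcal N\subset\mathcal F(\beta_0,\alpha,B)$ for suitable $\alpha$ and $B$. The second condition makes $f$ Hölder continuous of order $\alpha/2$.

**Exponents.** An algorithm *has exponent $e$ on a class* if its worst-case expected regret there is at most $T^{e+o(1)}$. It has exponent $e$ on $\mathcal F_\beta$ if it has exponent $e$ on $\mathcal F(\beta,\alpha,B)$ for all $\alpha$ and $B$.

We write $\Lambda=\log T$, and $\tilde O$ hides powers of $\Lambda$. Constants $c,C$ may depend on the fixed parameters, and $T$ is assumed large in terms of them. No algorithm is given $\beta$, $\alpha$ or $B$.

## 4 Main Result: The Price of Misspecification

### 4.1 The Trade-off

Theorems 3 and 4 below show that $b(\beta)$ is the minimax exponent on $\mathcal F_\beta$. We therefore call protection *free* if a single algorithm has exponent $m_0$ on $\mathcal N$ and exponent $b(\beta)$ on $\mathcal F_\beta$ for every $\beta\le\beta_0$.

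**Theorem 1.**

1. *If $d\le3$, protection is free for every $\nu_0>0$.*
2. *If $d\ge7$, protection is free if and only if $\nu_0/d\le(1+\sqrt5)/2$. This condition is sufficient in every dimension.*
3. *Let $\beta\le\beta_0$, $d\ge\max\{7,2\beta+3\}$ and $m,e\in[0,1]$. Some algorithm has exponent $m$ on $\mathcal N$ and exponent $e$ on $\mathcal F_\beta$ if and only if*
$$m\ge m_0,\qquad e\ge b(\beta),\qquad e\ge1-\frac{m\beta}{1+2\beta}.$$

### 4.2 Lower Bounds

The first lower bound is the cost of doing well under the nominal kernel.

**Theorem 2.** *Let $d\ge3$, $\beta\le\beta_0$, $\alpha\le\min\{1,2\beta\}$ and $B>0$, and put*
$$\kappa^-=\min\Big\{1,\frac{d-3}4,\frac{d-3}{2\beta}\Big\}.$$
*If an algorithm satisfies $\sup_{\mathcal N}\mathbb E R_T\le R$ with $R\ge1$, then*
$$\sup_{\mathcal F(\beta,\alpha,B)}\mathbb E R_T\ge c\,T\,R^{-1/(1+\kappa^-+1/\beta)}.$$

The hard kernels are simple. Each is a multiple of the sum of $k_0$ and a one-dimensional Matérn kernel along an unknown direction.

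The second bound holds whatever the algorithm does on $\mathcal N$.

**Theorem 3.** *For all $d\ge1$ and $\beta,B,\delta>0$ there is $\alpha>0$ such that, for large $T$, every algorithm has*
$$\sup_{\mathcal F(\beta,\alpha,B)}\mathbb E R_T\ge T^{b(\beta)-\delta}.$$

#### 4.2.1 Proof Sketch

For Theorem 2, take a smooth reward that is nearly maximal on a sphere. Each alternative adds a ridge on a thin tangent slab, as in Knapp's example in Fourier restriction theory. In high dimension a point near the sphere lies in very few slabs, so cheap pulls are uninformative. The learner must either pay constant regret per useful sample or overlook the ridge.

For Theorem 3, the good actions form many small "rooms", one of which is best. The reward contains many weak components, each equal to a constant on a random hyperplane of rooms through the best one and zero on the other rooms. We show that these components can be replaced, one at a time, by components unrelated to the best room, without the learner noticing.

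## 5 Upper Bounds of Adaptive Algorithms

### 5.1 Overview: A Non-adaptive Minimax Algorithm

On a finite action set $S$, the BPE algorithm has regret $\tilde O\big((B_0+\sqrt{\log(|S|/\delta)})\sqrt{T\gamma_T}\big)$ with probability $1-\delta$ (Li and Scarlett, 2022, Theorem 1). For $k_0$, the information gain satisfies $\gamma_T=O(T^{d/(2\nu_0+d)})$ (Janz et al., 2026, Corollary 7).

By *running BPE on $Z\subset\mathcal X$* we mean running it on a sufficiently fine net of $Z$ of size polynomial in $T$. It plays only in $Z$. Its expected regret is $\tilde O(T^{m_0})$ whenever $f\in\mathcal N$ has a maximiser in $Z$.

### 5.2 A Kernel-free Algorithm

Start with $n=\lceil T^{2/3}\rceil$ and repeat the following steps.

1. Estimate the windowed Fourier coefficients of $f$ from $\tilde O(n)$ random pulls, and keep the large ones (Donoho and Johnstone, 1994).
2. With fresh pulls, test whether the squared $L_2$ error is at most about $\sqrt n/T$.
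3. If it is, play a maximiser of the estimate until the end. Otherwise double $n$.

**Theorem 4.** *This algorithm uses only $T$ and $d$. It has expected regret $\tilde O(T^{b(\beta)})$ on $\mathcal F(\beta,\alpha,B)$ for all $\beta,\alpha,B$ simultaneously.*

Estimating one's own $L_2$ error is a familiar device for adaptive confidence sets (Robins and van der Vaart, 2006). A bandit learner can pull the same point repeatedly, so it can test a squared error of $\tau$ with only $\tilde O(1/\tau)$ pulls. The threshold $\sqrt n/T$ then turns out to be the right one for every $\beta$.

### 5.3 Screening the Nominal Kernel

Our main algorithm tests whether $f$ has more high-frequency energy than $\mathcal N$ allows. If so, it switches to the kernel-free algorithm. If not, it discards the actions that look poor and runs BPE on the rest. In low dimension it repeats the test on shrinking unions of parallelepipeds, on which pulls become progressively cheaper.

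**Theorem 5.** *Let $m\in[m_0,1]$ and*
$$\kappa^+=\min\Big\{1,\frac{d-1}4+\frac{d+1}{2\nu_0}\Big\}.$$
*There is an algorithm with expected regret $\tilde O(T^m)$ on $\mathcal N$ whose expected regret on $\mathcal F(\beta,\alpha,B)$, for all $\beta\le\beta_0$ and all $\alpha,B$, is*
$$\tilde O\Big(T^m+T^{1-m/(1+\kappa^++1/\beta)}+T^{b(\beta)}\Big).$$

## 6 Connection with Adaptivity to Kernel Regularity

The lower bound of Liu and Singh (2023) is $TR^{-1/(1+1/\beta)}$, which is the expression in Theorem 2 with $\kappa^-$ replaced by zero. To exclude a bump of height $\epsilon$, their learner takes $\epsilon^{-2-1/\beta}$ samples, each of regret $\epsilon$. With an unknown spectrum, the same number of samples still suffices up to logarithms. In high dimension, however, each sample has constant regret.

Theorem 4 does not contradict their impossibility result. The minimax regret on $\mathcal F_\beta$ exceeds $T^{2/3}$ for every $\beta$, and that much exploration is enough to detect that the regularity is lower than assumed.

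## 7 Discussion

We have not determined when protection is free for $4\le d\le6$. For $d=6$, Theorem 2 with $\beta=2$ shows that it is not free when $\beta_0>7/2$. The full trade-off is also open in general when $d<2\beta+3$.

In Theorem 3 the Hölder exponent $\alpha$ depends on $\delta$, and a fixed known $\alpha$ can permit better rates in low dimension. Finally, our results concern regret only. The algorithms are not designed to be computationally efficient.

## A Auxiliary Results

### A.1 Windows

Fix a smooth $W:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$, with $|\hat W(v)|\le Ce^{-c\sqrt{|v|}}$. A standard Gevrey cutoff has these properties.

A *window* is an affine map $A(u)=x_0+Hu$ from $[0,1]^d$ into $\mathcal X$, possibly singular. Its image is a *parallelepiped*. We regard $F_A(u)=W(u)f(A(u))$ as a function on the torus, with Fourier coefficients $\hat F_A(\omega)$, $\omega\in\mathbb Z^d$.

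Put $J=\lceil\Lambda^2\rceil$ and $L=2^J$. The *windows of a parallelepiped* $Z=A_Z([0,1]^d)$ are the rescaled restrictions of $A_Z$ to the $\tilde O(1)$ boxes whose sides have the form $[0,2^{-j}]$ or $[1-2^{-j},1]$, $0\le j\le J$. The middle halves of these boxes cover $[1/L,1-1/L]^d$.

Estimates $G_A$ for these windows define an estimate $\tilde f$ on $Z$ as follows. Write $x=A_Z(v)$, move $v$ to the nearest point of $[1/L,1-1/L]^d$, and evaluate $G_A$ for a box whose middle half contains that point. Hölder continuity gives
$$\sup_Z|\tilde f-f|\le\max_A\|G_A-F_A\|_\infty+1/T.\tag{1}$$
Comparing $F_A$ with its translate by half a period of the frequency $\omega$ gives
$$|\hat F_A(\omega)|\le C|\omega|_\infty^{-\alpha/2}\le1/T\qquad(|\omega|_\infty>L).\tag{2}$$

**Lemma 6.** *Let $f\in\mathcal F(\beta,\alpha,B)$ and let $A$ be a window. For each integer $s\ge0$, the sum of $|\hat F_A(\omega)|$ outside some set of $s$ frequencies is at most $C(1+s)^{-\beta}$. Consequently, every continuous $E$ with $|\hat E|\le|\hat F_A|$ satisfies*
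$$\|E\|_\infty\le C\|E\|_2^{2\beta/(1+2\beta)}.\tag{3}$$

*Proof.* Write $f(x)=\int e^{2\pi i\langle\xi,x\rangle}g(\xi)\mu(d\xi)$ with $\|g\|_{L_2(\mu)}\le B$. Let $I_j$ be the cube of $j$-th largest mass and $z_j$ its centre. By Cauchy–Schwarz, $t_j:=\int_{I_j}|g|\,d\mu\le g_jj^{-1/2-\beta}$, where $\sum g_j^2\le B^2$. Since $\|H\|\le C$ and $\hat W$ decays rapidly,
$$|\hat F_A(\omega)|\le C\sum_jt_j(1+|\omega-H^\top z_j|)^{-(2\beta+2)d}.$$

Fix $N\ge1$. For each $j\le N$, remove the frequencies within distance $(N/j)^{1/(2d)}$ of $H^\top z_j$. This removes at most $C\sum_{j\le N}(N/j)^{1/2}\le CN$ frequencies. The remaining sum is at most
$$C\sum_{j\le N}t_j(j/N)^{\beta+1/2}+C\sum_{j>N}t_j\le CN^{-\beta},$$
again by Cauchy–Schwarz. The full sum is at most $C$, so the first claim follows.

It implies $\|E\|_\infty\le\sqrt s\,\|E\|_2+C(1+s)^{-\beta}$. Taking $s=\lfloor\|E\|_2^{-2/(1+2\beta)}\rfloor$ gives (3). ∎

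### A.2 An Energy Test

The next test spreads its effort over scales by Levin's work-investment method, as used in property testing (Berman et al., 2014).

**Lemma 7.** *Let $r$ be a function on the torus with $|r|\le C_0$, where $C_0\ge1$ is known. Suppose that, for any $u$, two pulls give an independent unbiased estimate of $r(u)$ with $C_0$-sub-Gaussian error. For $\tau\in[1/T,1]$ there is a test using $\tilde O(1/\tau)$ pulls which, with probability at least $1-T^{-4}$, passes if $\|r\|_2^2\le\tau$ and fails if $\|r\|_2^2>C\Lambda\tau$.*

*Proof.* For each level $t=2^i\sqrt\tau\le C_0$, $i\ge0$, draw $\lceil\Lambda t^2/\tau\rceil$ uniform points. At each point average $\lceil C\Lambda/t^2\rceil$ estimates. This uses $O(\Lambda^3/\tau)$ pulls in total. With probability at least $1-T^{-5}$, every average is within $t/4$ of its mean. The test fails if, at some level, more than $50\Lambda$ averages have modulus at least $3t/4$.

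If $\|r\|_2^2\le\tau$, then $\Pr_u(|r|\ge t/2)\le4\tau/t^2$. Each count is then bounded above by a binomial variable of mean at most $8\Lambda$.

If instead $\Pr_u(|r|\ge t)\ge100\tau/t^2$ at some level, that count is bounded below by a binomial variable of mean at least $100\Lambda$. In both cases Chernoff's bound gives error probability at most $T^{-12}$ per level.

Finally, if no level has the latter property, then $\|r\|_2^2\le\tau+\sum_t(2t)^2\cdot100\tau/t^2\le C\Lambda\tau$. ∎

### A.3 Screening a Parallelepiped

Let a window $A$ have edge lengths $h_i=|He_i|$. For $\Omega\ge1$ put
$$M_i=\lceil h_i\Omega+\Lambda^3\rceil,\qquad N_A=\prod_iM_i.$$
Let $K$ be the product de la Vallée Poussin kernel of orders $M_i$. Thus $0\le\hat K\le1$, with $\hat K(\omega)=1$ if all $|\omega_i|\le M_i$ and $\hat K(\omega)=0$ if some $|\omega_i|\ge2M_i$. Also $\|K\|_1\le3^d$, and both $\|K\|_\infty$ and $\|K\|_2^2$ are at most $3^dN_A$.

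Define $V=\prod_i\max\{1,h_i\Omega\}$ if $H$ is diagonal, and $V=1$ otherwise.

**Lemma 8.** *If $f\in\mathcal N$, then $r=F_A-K*F_A$ satisfies*
$$\|r\|_\infty\le C\Omega^{-\nu_0}+1/T,\qquad\|r\|_2\le C\Omega^{-\nu_0}V^{-1/2}+1/T.$$

*Proof.* Extend $f$ to $\mathbb R^d$ with $\int|\hat f|^2(1+|\xi|)^{2\nu_0+d}\le C$. Split it as $f_{\rm lo}+f_{\rm hi}$ at $|\xi|=\Omega$.

If $|\xi|\le\Omega$ and $\hat K(\omega)\ne1$, then $|\omega-H^\top\xi|\ge\Lambda^3$. Hence $f_{\rm lo}$ contributes at most $Ce^{-c\Lambda^{3/2}}\le1/T$ to $\|r\|_\infty$.

The map $F\mapsto F-K*F$ has norm at most $1+3^d$ on $L_2$ and on $L_\infty$. Cauchy–Schwarz gives $\|f_{\rm hi}\|_\infty\le C\Omega^{-\nu_0}$. This proves the first bound, and also the second when $V=1$.

For diagonal $H$, let $S=\{i:h_i\Omega\ge1\}$ and fix the coordinates outside $S$. Plancherel in the coordinates of $S$ and Cauchy–Schwarz in the others give
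$$\int_{\mathbb R^S}|f_{\rm hi}|^2dx_S\le C\int(\Omega+|\xi_{S^c}|)^{-2\nu_0-d}d\xi_{S^c}\le C\Omega^{-2\nu_0-|S|}.$$
Dividing by $\prod_{i\in S}h_i$ bounds the mean of $|f_{\rm hi}|^2$ over the window by $C\Omega^{-2\nu_0}/V$. ∎

The procedure $\mathrm{Screen}(Z,n)$ does the following for each window $A$ of $Z$.

1. Choose $\Omega\ge1$ with $\Omega^{2\nu_0}V=n$.
2. Pull $A(u_t)$ at $n$ uniform points $u_t$, and form $G_A(u)=\frac1n\sum_tW(u_t)y_tK(u-u_t)$.
3. Apply Lemma 7 to $r=F_A-K*F_A$ with $\tau=\Lambda/n$.

In step 3, draw $v$ with density $|K|/\|K\|_1$ and evaluate $F_A$ noisily at $u$ and at $u-v$. Subtracting $\|K\|_1\operatorname{sign}K(v)$ times the second value from the first gives the required estimate of $r(u)$.

The procedure *rejects* if any test fails. Otherwise it returns the estimate $\tilde f$ of (1). It makes $\tilde O(n)$ pulls, all in $Z$.

**Lemma 9.** *Let $N=\max_AN_A$ and $\Lambda N\le n\le T$. With probability at least $1-T^{-3}$ the following hold.*

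- *If $f\in\mathcal N$, there is no rejection and $\sup_Z|\tilde f-f|\le\Lambda\sqrt{N/n}$.*
- *If $f\in\mathcal F(\beta,\alpha,B)$ and there is no rejection, then $\sup_Z|\tilde f-f|\le\Lambda\sqrt{N/n}+C\Lambda n^{-\beta/(1+2\beta)}$.*

*Proof.* The summands of $G_A(u)$ have mean $K*F_A(u)$. They satisfy Bernstein's moment condition with variance and scale parameters $CN$. The supremum of a trigonometric polynomial of degrees $2M_i$ is at most twice its maximum modulus on a grid of $CN$ points. Bernstein's inequality therefore gives
$$\|G_A-K*F_A\|_\infty\le C\sqrt{N\Lambda/n}$$
with probability at least $1-T^{-4}$.

For $f\in\mathcal N$, Lemma 8 gives $\|r\|_2^2\le C/n\le\tau$, so the test passes. It also gives $\|r\|_\infty\le C\sqrt{V/n}\le C\sqrt{N/n}$.

For general $f$, passing implies $\|r\|_2^2\le C\Lambda^2/n$. Since $|\hat r|\le|\hat F_A|$, inequality (3) gives $\|r\|_\infty\le C\Lambda n^{-\beta/(1+2\beta)}$. Now apply (1) and a union bound over windows. ∎

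### A.4 Covering Near-optimal Sets

Suppose $\kappa^+<1$. Then $\nu_0>d$, so either $d=1$ or $\nu_0>2$.

**Lemma 10.** *There is $C_1\ge5$, depending only on $\mathcal N$, with the following property. For $g\in\mathcal N$ and $\epsilon\in[1/T,1]$, there are $\tilde O(\epsilon^{-\kappa^+})$ parallelepipeds of diameter at most $C\epsilon^{1/\nu_0}$ whose union $Z$ satisfies*
$$\{\Delta_g\le5\epsilon\}\subset Z\subset\{\Delta_g\le C_1\epsilon\}.$$

*Proof.* We use the Yomdin–Gromov lemma (Gromov, 1987; Burguet, 2008). Consider a semialgebraic subset of a unit cube, of dimension at most $j$ and defined by boundedly many polynomials of bounded degree. The lemma states that it is the union of the images of boundedly many $C^2$ maps from open unit cubes of dimension at most $j$, with first and second derivatives bounded by $1$.

*Step 1: polynomial sublevel sets.* Let $S\subset[0,1]^d$ be a closed sublevel set of a polynomial of bounded degree, and let $\rho\in(0,1]$. We cover $S$ by $C\rho^{-(d-1)/2}$ parallelepipeds that lie in the cube and within distance $C\rho$ of $S$.

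Consider the triples $(x',a,a')$ for which $[a,a']$ is a component of $\{t:(x',t)\in S\}$. By quantifier elimination they form a semialgebraic set of bounded complexity. Its fibres over $x'$ are finite, so its dimension is at most $d-1$.

Parametrise this set by the lemma and cut each parameter cube into pieces of side about $\sqrt\rho$. By Taylor's theorem, the image of a piece is within Hausdorff distance $C\rho$ of an affine image $\Pi$ of a cube. The set
$$\{x\in[0,1]^d:\ \exists(z',a,a')\in\Pi,\ |x'-z'|_\infty\le C\rho,\ a-C\rho\le x_d\le a'+C\rho\}$$
contains the corresponding segments of $S$ and lies within distance $O(\rho)$ of them. It is a polytope with boundedly many vertices, and hence a union of boundedly many simplices.

Each simplex is in turn a union of boundedly many parallelepipeds. Indeed, every point has a barycentric coordinate of at least $1/(d+1)$. In the other $d$ coordinates, a grid cube of side $1/(d(d+1))$ containing the point stays inside the simplex.

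*Step 2: localisation.* Divide $[0,1]$ into the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their mirror images, stopping with two end intervals of length at most $\epsilon$. Taking products gives $O(\Lambda^d)$ boxes. Cut each box into $s^{-d}$ congruent cells, where $1/s$ is an integer and $s\asymp\epsilon^{1/\nu_0}$.

By Sobolev embedding, $g$ is bounded in the Hölder–Zygmund space of order $\nu_0$. If the constant in $s$ is small enough, $\Delta_g$ is therefore within $\epsilon$ of a polynomial $P$ of degree at most $\nu_0$ on each cell. Within the cell, $S=\{P\le6\epsilon\}$ lies between $\{\Delta_g\le5\epsilon\}$ and $\{\Delta_g\le7\epsilon\}$. If $d=1$, then $S$ is a bounded union of intervals and we are done.

Otherwise $g$ has bounded first and second derivatives. Let $x\in S$, and let $h_i$ be the sides of the box containing the cell. We claim that
$$h_i\sqrt\epsilon\,|\partial_ig(x)|\le C\epsilon.$$
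For an end interval this holds because $h_i\le\epsilon$. For any other interval, both points $x\pm h_i\sqrt\epsilon\,e_i$ lie in $\mathcal X$, where $\Delta_g\ge0$, and Taylor's theorem gives the claim. It follows that $\Delta_g(\tilde x)\le C\epsilon$ whenever $\tilde x\in\mathcal X$ and $|\tilde x_i-x_i|=O(h_i\sqrt\epsilon)$ for all $i$.

Rescale the cell to the unit cube and apply Step 1 with $\rho=\min\{1,\sqrt\epsilon/s\}$. The resulting parallelepipeds lie in $\{\Delta_g\le C_1\epsilon\}$. Their total number is
$$\tilde O\big(s^{-d}(s/\sqrt\epsilon)^{(d-1)/2}\big)=\tilde O(\epsilon^{-\kappa^+}).\qquad∎$$

## B Proofs of Results

### B.1 Proof of Theorem 2

**Function construction.** Translate $\mathcal X$ to $[-\frac12,\frac12]^d$ and write $\kappa=\kappa^-$. Fix smooth functions $\varphi,\psi:\mathbb R\to[0,1]$. Let $\varphi$ be supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $\psi$ vanish on $(-\infty,\frac18]$, with $\psi(\frac14)=1$.

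For $h\le1/64$ and $\epsilon=c_0h^\beta$, define
$$f_0(x)=-c_0\big(|x|^2-\tfrac1{16}\big)^2+\epsilon\psi(x_1),\qquad f_u(x)=f_0(x)+2\epsilon\,\varphi\Big(\frac{\langle u,x\rangle-1/4}h\Big),$$
where $u$ is a unit vector with $u_1\le0$. For small $c_0$ we have $f_0\in\mathcal N$ and $|f_u|\le1$.

Let $k_u$ be the one-dimensional Matérn-$\beta$ kernel evaluated at $\langle u,x-x'\rangle$. The profile of the ridge $f_u-f_0$ has $H^{\beta+1/2}(\mathbb R)$ norm at most $C\epsilon h^{-\beta}$. So the ridge has norm at most $Cc_0$ in the RKHS of $k_u$.

The spectral measure of $k_u$ lies on the line $\mathbb Ru$. At most $Cj$ unit cubes meet the segment $\{tu:|t|\le j\}$, and every other cube has mass at most $Cj^{-1-2\beta}$. Both $k_0$ and $k_u$ are Hölder of order $\min\{1,2\beta\}$. Thus a fixed small multiple of $k_0+k_u$ satisfies the conditions of Section 3, and $f_u\in\mathcal F(\beta,\alpha,B)$ for small $c_0$.

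**The cost of information.** Let $S_u=\{x:|\langle u,x\rangle-\frac14|\le h\}$ and $\rho(x)=\big||x|-\frac14\big|$. Since $\max f_0=\epsilon$ and $f_u(u/4)=2\epsilon$, we have $\Delta_{f_u}\ge\epsilon$ outside $S_u$. On every $S_u$,
$$\Delta_{f_0}\ge c(\rho^2+\epsilon).\tag{4}$$
This is immediate where $x_1\le\frac18$. Where $x_1>\frac18$, the condition $u_1\le0$ forces $|x|^2\ge(\frac14-h)^2+\frac1{64}\ge\frac1{16}+\frac1{128}$. There $\rho\ge c$, and (4) again holds.

Draw $u$ uniformly from the hemisphere. A coordinate of a uniform unit vector has density $c_d(1-t^2)^{(d-3)/2}$. The event $x\in S_u$ requires $|x|\ge\frac18$. It confines $\langle u,x/|x|\rangle$ to an interval of length at most $16h$, on which $1-t\le8(\rho+h)$. Hence
$$\Pr_u(x\in S_u)\le Ch(\rho+h)^{(d-3)/2}\le Ch(\rho^2+\epsilon)^\kappa\le Ch\,\epsilon^{\kappa-1}(\rho^2+\epsilon).\tag{5}$$

**Lower bounding the regret.** Let $N_u$ count the pulls in $S_u$. By (4) and (5),
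$$\operatorname{avg}_u\mathbb E_0N_u\le C\min\{hT,\ h\epsilon^{\kappa-1}R\}.$$
Moreover $\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le2\epsilon^2\mathbb E_0N_u$, whose average is at most $C\epsilon^{1+\kappa+1/\beta}R$.

Choose $h$ so that $\epsilon=c_1R^{-1/(1+\kappa+1/\beta)}$. For small $c_1$, the average of $\mathbb E_0N_u$ is at most $T/4$ and the average divergence is at most $1/8$. Pinsker's inequality gives $\operatorname{avg}_u\mathbb E_uN_u\le T/2$. The average regret is therefore at least $\epsilon T/2$. ∎

### B.2 Proof of Theorem 3

**Parameters.** Assume $\delta<1$ and put $\gamma=\delta/(11(1+\beta))$. Let $q\in[T^\gamma,2T^\gamma]$ be prime. Set $r=\lceil5/\gamma\rceil$, $s=\lceil1/\gamma\rceil$ and $w=s+3$. Let $\mathbb F$ be the field with $q^r\ge T^5$ elements, and let $\Theta=\mathbb F^w$. Finally put
$$\ell=\lceil T^{1/(2+3\beta)}\rceil,\qquad n=\lfloor\ell^{2+2\beta}\rfloor,\qquad\sigma=(\ell q^4)^{-1-\beta},\qquad\Gamma=q^{-10(1+\beta)}.$$
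Then $\sigma\sqrt n\le T^{-4\gamma}$ and $n\le T/2$.

**Function construction, part I: rooms.** Identify $\Theta$ with $\mathbb F_q^{rw}$. Let $v(\theta)\in\mathbb F_q^D$ list all monomials of degrees $1$ to $r$ in the coordinates of $\theta$. The dimension $D$ depends only on $\gamma$. The image of $v$ is defined by at most $D$ equations $v_i=v_jv_l$, one for each monomial of degree at least two. Every coordinate occurs in some equation.

Represent $\mathbb F_q$ by $\{0,\dots,q-1\}$ and put $\varrho=1/(8Dq^2)$. The *room* $U_\theta$ is the closed $\ell_\infty$ ball of radius $\varrho$ about $v(\theta)/q$ in the $D$-torus. The rooms are disjoint.

Let $\varphi_h$ be the periodisation of $\varphi(\cdot/h)$, with $\varphi$ as in B.1. For an equation $E$ with coordinate set $I$, define
$$G_E(z)=\sum_{v\in\mathbb F_q^I\text{ solving }E}\ \prod_{i\in I}\varphi_\varrho(z_i-v_i/q),\qquad P=\sum_E(1-G_E).$$
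The summands of $G_E$ have disjoint supports, so $0\le G_E\le1$ and $P\ge0$. We have $P=0$ within distance $\varrho/2$ of each room centre. If all $G_E(z)$ are positive, the grid point nearest to $z$ solves all the equations and $z$ lies in a room. Hence $P\ge1$ outside the rooms.

**Function construction, part II: atoms.** Let $(a,a_0)\in\mathbb F^w\times\mathbb F$. The field norm from $\mathbb F$ to $\mathbb F_q$ of $\langle a,\theta\rangle-a_0$ is a polynomial of degree at most $r$ in the coordinates of $\theta$. It therefore equals $\langle\xi,v(\theta)\rangle+\zeta$ for some $\xi\in\mathbb F_q^D$ and $\zeta\in\mathbb F_q$. Define the *atom*
$$\chi(z)=\varphi_{1/(2q)}\big(\langle\xi,z\rangle+\zeta/q\big)\in[0,1].$$
Within a room, $\langle\xi,z\rangle$ differs from its central value by at most $1/(8q)$. The norm vanishes only at zero, so
$$\chi=\mathbf 1\{\langle a,\theta\rangle=a_0\}\quad\text{on }U_\theta.$$

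Let $\pi$ be the uniform law of $(a,a_0)$, and let $\pi_\theta$ be $\pi$ conditioned on $\langle a,\theta\rangle=a_0$. Under either law, $\chi=1$ on a given room other than $U_\theta$ with probability $1/|\mathbb F|$.

The *planted model* draws $\theta$ uniformly, draws $\chi_1,\dots,\chi_\ell$ independently from $\pi_\theta$, and sets
$$\Phi=-\Gamma P+\sigma\sum_{j\le\ell}\chi_j,\qquad f(x)=\Phi(x_1,Qx_1,\dots,Q^{D-1}x_1),\qquad Q=2/\varrho.$$
By choosing the base-$Q$ digits of $x_1$, we can bring this curve within $1/Q$ of any point of the torus. Thus $\max f=\max\Phi=\sigma\ell$. It suffices to treat learners that may query $\Phi$ anywhere.

**Membership in the class.** Put $p=1/(1+\beta)$ and
$$[F]=\sum_\omega\big((1+|\omega|_1)|\hat F(\omega)|\big)^p.$$
Since $p\le1$, this quantity is subadditive and submultiplicative. Rapid decay of $\hat\varphi$ gives $[\varphi_h]\le C/h$. It follows that $[\chi]\le Cq^2$ and $[P]\le Cq^8$, and so $[\Phi]\le Cq^{-2}\le1/q$.

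The Fourier coefficients $c_j$ of $f$ therefore satisfy $\sum|c_j|^p\le1/q$ and $\sum|j||c_j|\le Q^D$. In particular $|f|\le1$.

Let $\mu$ give mass $|c_j|^{2-p}$ to the frequency $je_1$. The $i$-th largest $|c_j|$ is at most $i^{-1/p}$, so $\mu_{(i)}\le i^{-1-2\beta}$. The squared RKHS norm of $f$ is at most $\sum|c_j|^p\le B^2$. With $\alpha=1/(3D)$ and $T$ large,
$$k(x,x)-k(x,x')\le\min\{2/q,\ 2\pi Q^D|x-x'|_\infty\}\le|x-x'|_\infty^\alpha.$$
Hence $f\in\mathcal F(\beta,\alpha,B)$.

**Few rooms can be exposed.** This step is the orthogonality argument for statistical queries (Blum et al., 1994). The functions $d\pi_\theta/d\pi-1$ are orthogonal in $L_2(\pi)$, with squared norm $|\mathbb F|-1$. For $|g|\le1$, Bessel's inequality gives
$$\sum_\theta(\mathbb E_{\pi_\theta}g-\mathbb E_\pi g)^2\le|\mathbb F|.$$

Put $\eta=T^{-s-3}$. A set of points *exposes* $\theta$ if it meets $U_\theta$, or if some product of at most $s$ values of $\chi$ at these points has means under $\pi_\theta$ and $\pi$ that differ by more than $\eta$. Repetitions are allowed in the product. A set of $T$ points exposes at most
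$$T+(T+1)^s|\mathbb F|\eta^{-2}=o(|\Theta|)$$
values of $\theta$.

Fix the learner's internal randomness, and stop it just before its $(n+1)$-th pull outside the rooms. If all atoms are drawn from $\pi$, its queries are independent of $\theta$. They then expose $\theta$ with probability $o(1)$.

**Replacing one atom.** We transfer this conclusion to the planted model by a hybrid argument. Cheu and Ullman (2021) use a related hybrid in private learning.

Fix $\theta$, and also stop the learner just before any pull that would make its queries expose $\theta$. Fix all atoms but one. We claim that drawing the remaining atom from $\pi_\theta$ rather than $\pi$ changes the law of the stopped transcript by at most $CT^{-2}$ in total variation.

Let $\mathbb P_\varnothing$ be the law with this atom omitted, and $\mathbb P_\chi$ the law with it present. Let $\mathbb P'_\chi$ be the law with it present only outside the rooms. Then $d\mathbb P'_\chi/d\mathbb P_\varnothing=\mathcal L_\chi(\sigma)$, where
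$$\mathcal L_\chi(\lambda)=\exp\Big(\lambda\sum_t\chi(z_t)\eta_t-\frac{\lambda^2}2\sum_t\chi(z_t)^2\Big)=\sum_{j\ge0}\lambda^jH_j(\chi).$$
Here $t$ ranges over the at most $n$ outside pulls $z_t$, and $\eta_t$ is the noise under $\mathbb P_\varnothing$. For real $\lambda$ we have $\mathbb E_\varnothing\mathcal L_\chi(\lambda)=1$. Consequently
$$\mathbb E_\varnothing\mathcal L_\chi(\sigma)^2\le e^{n\sigma^2}\le e,\qquad\mathbb E_\varnothing|\mathcal L_\chi(\lambda)|\le e^{n|\lambda|^2/2}\quad(\lambda\in\mathbb C).\tag{6}$$

The laws $\mathbb P_\chi$ and $\mathbb P'_\chi$ agree until the learner pulls a room on which $\chi=1$. The stopped learner never pulls $U_\theta$. So the $\mathbb P_\varnothing$-probability of this event, averaged over $\chi$ under either law, is at most $T/|\mathbb F|$. By (6) and Cauchy–Schwarz, the average distance between $\mathbb P_\chi$ and $\mathbb P'_\chi$ is at most $\sqrt{eT/|\mathbb F|}\le2T^{-2}$.

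It remains to compare the two mixtures of $\mathbb P'_\chi$. Cauchy's formula on $|\lambda|=n^{-1/2}$ and (6) give $\mathbb E_\varnothing|H_j|\le\sqrt e\,n^{j/2}$. The terms with $j>s$ therefore contribute at most $C(\sigma\sqrt n)^{s+1}\le CT^{-4}$.

For $j\le s$, $H_j$ is a polynomial of degree $j$ in the values $\chi(z_t)$. Its coefficients have absolute sum at most $C(T+\sum_t|\eta_t|)^s$. The queries never expose $\theta$, so
$$\mathbb E_\varnothing\big|\mathbb E_{\pi_\theta}H_j-\mathbb E_\pi H_j\big|\le C\eta T^s=CT^{-3}.$$
This proves the claim.

**Lower bounding the regret.** The stopped transcript determines whether the stop was caused by exposure. Replacing all $\ell$ atoms changes the probability of this event by at most $C\ell T^{-2}=o(1)$. In the planted model, with probability $1-o(1)$, the learner therefore does not pull $U_\theta$ before its $(n+1)$-th outside pull.

The probability that $2w$ atoms equal $1$ on some common room other than $U_\theta$ is at most $|\mathbb F|^w(\ell/|\mathbb F|)^{2w}=o(1)$. Outside this event, every other room has gap at least $\sigma\ell/2$. Every point outside the rooms has gap at least $\Gamma$.

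With probability $1-o(1)$, the learner thus makes either more than $n$ outside pulls or at least $T/2$ pulls in wrong rooms. Its regret is then at least
$$\min\{\Gamma n,\ T\sigma\ell/4\}\ge cT^{b(\beta)-10\gamma(1+\beta)}.$$
Since $10\gamma(1+\beta)<\delta$, the theorem follows. ∎

### B.3 Proof of Theorem 4

In this proof and the next, we work on the event that all completed estimates and tests satisfy their guarantees. Its complement contributes $O(1)$ to the expected regret. A stage with $n>T$ cannot finish and needs no guarantee.

**The algorithm in detail.** At stage $n$, put $\lambda=\Lambda^2/\sqrt n$ and $\tau=\sqrt n/T$. For each window $A$ of $\mathcal X$, take $n$ uniform points $u_t$ and compute
$$\frac1n\sum_tW(u_t)y_te^{-2\pi i\langle\omega,u_t\rangle}\qquad(|\omega|_\infty\le L).$$
There are $e^{O(\Lambda^2)}$ such averages, each of sub-Gaussian terms. With probability at least $1-T^{-4}$, all are within $\lambda$ of $\hat F_A(\omega)$.

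Let $G_A$ be the Fourier sum formed from the averages of modulus greater than $2\lambda$, and let $\bar G_A$ be $G_A$ clipped to $[-1,1]$. The window passes if $\|G_A-\bar G_A\|_2^2\le\tau$ and the test of Lemma 7 passes for $F_A-\bar G_A$. When all windows pass, the algorithm commits to a point maximising $\tilde f$ to within $1/T$.

Because $|F_A|\le1$, we have $|F_A-G_A|=|F_A-\bar G_A|+|\bar G_A-G_A|$. So, writing $E=F_A-G_A$, the window passes if $\|E\|_2^2\le\tau$, and passing implies $\|E\|_2^2\le C\Lambda\tau$. A stage uses $\tilde O(n+T/\sqrt n)=\tilde O(n)$ pulls, since $n\ge T^{2/3}$.

**Exploration ends in time.** The thresholding rule and (2) give $|\hat E|\le\min\{|\hat F_A|,3\lambda\}$. Lemma 6 with $s=\lceil\lambda^{-1/(1+\beta)}\rceil$ gives
$$\|E\|_2^2\le9s\lambda^2+C\lambda s^{-\beta}\le C\Lambda^4n^{-(1+2\beta)/(2+2\beta)}.$$
This is at most $\tau$ once $n^{1/b(\beta)}\ge C\Lambda^4T$. Every stage reached therefore has $n=\tilde O(T^{b(\beta)})$, and the same bound holds for the regret of exploration.

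**Committing is safe.** Whenever the algorithm commits,
$$\|E\|_2^2=\tilde O\big(T^{b(\beta)/2-1}\big)=\tilde O\big(T^{-(1+2\beta)/(2+3\beta)}\big).$$
By (3) and (1), the chosen point has gap $\tilde O(T^{-\beta/(2+3\beta)})=\tilde O(T^{b(\beta)-1})$. ∎

### B.4 Proof of Theorem 5

Put $R=T^m$ and $\kappa=\kappa^+$. On any rejection, the algorithm runs the kernel-free algorithm for the remaining rounds. This adds $\tilde O(T^{b(\beta)})$ to the regret. It remains to bound the regret before a rejection, and to show that there is no rejection on $\mathcal N$.

**Case $\kappa=1$.** Call $\mathrm{Screen}(\mathcal X,n)$ with $n=\lceil R\rceil$. All windows are diagonal and $V\le\Omega^d$, so $V^{1+2\beta_0}\le n$. Also $N_A\le(3\Lambda^3)^dV$. Hence Lemma 9 applies, and
$$\bar\epsilon:=\Lambda\sqrt{N/n}=\tilde O\big(R^{-\beta_0/(1+2\beta_0)}\big).$$
If there is no rejection, run BPE on $Z=\{\tilde f\ge\sup\tilde f-2\bar\epsilon\}$.

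For $f\in\mathcal N$, there is no rejection and $Z$ contains a maximiser. The regret is $\tilde O(R+T^{m_0})=\tilde O(R)$.

For $f\in\mathcal F(\beta,\alpha,B)$ with $\beta\le\beta_0$, Lemma 9 shows that every point of $Z$ has gap $\tilde O(R^{-1/(2+1/\beta)})$. This gives the stated bound.

**Case $\kappa<1$.** Let $\epsilon_i=C_1^{-i}$ and $Z_0=\mathcal X$. For $i=0,1,\dots$, while $\epsilon_i\ge R^{-1/(1+\kappa)}$, run the following phase.

1. Screen each parallelepiped of $Z_i$ with $n_i=\lceil\Lambda^{3d+6}R\epsilon_i^{\kappa-1}\rceil$. Combine the outputs into an estimate $\tilde f_i$ on $Z_i$.
2. Call a continuous function $g$ *$i$-consistent* if $|g-\tilde f_l|\le\epsilon_l$ on $Z_l$ for all $l\le i$. Choose an $i$-consistent $g_i\in\mathcal N$, and reject if there is none.
3. Obtain $Z_{i+1}$ from Lemma 10 applied to $g_i$ and $\epsilon_i$.

After the last phase, run BPE on the last set produced.

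We claim that $Z_{i+1}\subset Z_i$, and that every $i$-consistent $g$ satisfies
$$\Delta_g>\epsilon_i\ \text{ outside }Z_{i+1},\qquad\Delta_g\le(C_1+4)\epsilon_i\ \text{ on }Z_{i+1}.\tag{7}$$
By induction, both $g$ and $g_i$ have gap greater than $C_1\epsilon_i$ outside $Z_i$. For $i=0$ this is vacuous. Hence $Z_{i+1}\subset Z_i$, and both functions attain their maxima in $Z_i$. On $Z_i$ they differ by at most $2\epsilon_i$, so their gaps differ by at most $4\epsilon_i$. Lemma 10 now gives (7).

Next we bound the estimation error. In phase $i$ we have $n_i\epsilon_i^2\ge\Lambda^{3d+6}$. The edge lengths are $O(\epsilon_i^{1/\nu_0})$, and $\Omega\le n_i^{1/(2\nu_0)}$. Since $\nu_0>d$,
$$N\le C(n_i\epsilon_i^2)^{1/2}+C\Lambda^{3d},\qquad\text{so}\qquad\Lambda\sqrt{N/n_i}\le\epsilon_i/2.$$

Phase $i$ makes $\tilde O(\epsilon_i^{-\kappa}n_i)=\tilde O(R/\epsilon_i)$ pulls. If $i=0$ or $f$ is $(i-1)$-consistent, its regret is $\tilde O(R)$ by (7). There are $O(\Lambda)$ phases.

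For $f\in\mathcal N$, Lemma 9 shows that screening never rejects and that $f$ is always consistent. So step 2 never rejects either. By (7) the last set contains a maximiser, and the total regret is $\tilde O(R)$.

For $f\in\mathcal F(\beta,\alpha,B)$, let $i_*$ be the first phase in which the term $C\Lambda n_i^{-\beta/(1+2\beta)}$ of Lemma 9 exceeds $\epsilon_i/2$. If there is no such phase, let $i_*$ be the index following the last phase. In both cases
$$\epsilon_{i_*}=\tilde O\big(R^{-1/(1+\kappa+1/\beta)}\big).$$
Until a rejection, $f$ is consistent in all phases before $i_*$, so these phases cost $\tilde O(R)$. All later pulls before a rejection lie in $Z_{i_*}$, where the gap is $O(\epsilon_{i_*})$ by (7). They cost $O(T\epsilon_{i_*})$. ∎

### B.5 Proof of Theorem 1

Put $p=1/\beta$ and $p_0=1/\beta_0$. Then $m_0=\frac{1+p_0}{2+p_0}$ and $b(\beta)=1-\frac1{3+2p}$. In particular $b(\beta)\ge m_0$ for $p\ge p_0$.

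**Sufficiency in parts 1 and 2.** By Theorem 5 with $m=m_0$, protection is free if $\kappa^+\le m_0(3+2p)-1-p$ for all $p\ge p_0$. The right side increases with $p$, so it suffices that
$$\kappa^+\le p_0+\frac1{2+p_0}.\tag{8}$$
The right side of (8) is at least $1$ exactly when $p_0^2+p_0\ge1$, that is, when $\beta_0\le(1+\sqrt5)/2$.

It is also always at least $\max\{p_0,\ \frac12+\frac34p_0\}$. For $d=1,2,3$, the value of $\kappa^+$ is at most $p_0$, $\frac14+\frac34p_0$ and $\frac12+\frac23p_0$ respectively. So (8) holds whenever $d\le3$.

**Necessity in part 2.** Let $d\ge7$ and $\beta_0>(1+\sqrt5)/2$. Take $\beta=\min\{\beta_0,2\}$, so that $\kappa^-=1$. By Theorem 2, exponent $m_0$ on $\mathcal N$ forces exponent at least $1-m_0\beta/(1+2\beta)$ on $\mathcal F_\beta$. This exceeds $b(\beta)$ exactly when
$$m_0<\frac{1+2\beta}{2+3\beta}.$$
For $\beta_0\le2$, this inequality is $\beta_0^2-\beta_0-1>0$, which holds. For $\beta_0>2$, it follows from $m_0<3/5<5/8$.

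**Part 3.** The three conditions are necessary by the $\Omega(T^{m_0})$ lower bound of Scarlett et al. (2017), by Theorem 3, and by Theorem 2 with $\kappa^-=1$.

For sufficiency, apply Theorem 5 with $\min\{m,e\}\ge m_0$ in place of $m$, and use $\kappa^+\le1$. If $m\le e$, the three conditions bound all three terms by $T^e$. If $m>e$, we need $1-e/(2+p)\le e$. This holds because $e\ge b(\beta)\ge\frac{2+p}{3+p}$. ∎
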